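# SHARP RATES FOR GENERALIZED EMPIRICAL LIKELIHOOD WEIGHTS WHEN AUXILIARY DATA MAY HAVE INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two phase sampling, generalized empirical likelihood (GEL) adjusts the inverse probability weights so that they reproduce the Phase I mean of an auxiliary vector. Chan, Liu, Yam and Yung bounded the largest relative adjustment by $O_p(n^{1/\alpha-1/2})$ when $\alpha\ge2$ moments are finite, and asked what happens for $\alpha<2$. We answer this question in fixed dimension. Under an integrability condition on the selection probabilities, we find the optimal worst-case bound for every $\alpha\ge1$. For $1\le\alpha<2$ it depends on the criterion: it is $o_p(n^{2/\alpha-1})$ for empirical likelihood, $o_p(n^{2/\alpha-1}/\log n)$ for exponential tilting and $o_p(n^{1/\alpha-1/2})$ for the quadratic criterion. For $\alpha<1$, nonnegative weights may fail to exist. When the selection probabilities are bounded away from zero and one, the adjustment tends to zero if and only if the auxiliary vector is in the generalized domain of attraction of the normal law. Its exact order is then the square root of the largest Phase II leverage. For such designs and the three criteria above, the adjustment has exact order one under nondegenerate regular variation with index in $(0,2)$, which includes the Cauchy law. In these last two cases, regular square-integrable estimating equations still give root-$n$ normal estimators.

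*Keywords and phrases:* Auxiliary data, Calibration, Generalized empirical likelihood, Infinite variance, Leverage, Two phase sampling.

## 1. Introduction

Suppose that a parameter $\theta_0$ is identified by $\mathbb E[g(Y,X;\theta_0)]=0$. In a two phase study, $X$ is recorded for $N$ subjects, and $Y$ for a subsample of size $n$ selected with known probabilities $h(X)$. The Phase I data can be brought into the analysis by giving the subsample weights $\hat P_i$ that reproduce the Phase I mean of a vector $u(X)$. This is the calibration of Deville and Särndal (1992). Empirical likelihood versions were developed by Hellerstein and Imbens (1999) and by Chen, Sitter and Wu (2002).

Chan, Liu, Yam and Yung, hereafter CLYY, studied the largest relative adjustment $D_N=\max_i|Nh(X_i)\hat P_i-1|$ for GEL weights. Their main theorem states that, with $\alpha\ge2$ finite moments and further conditions on the criterion,

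$$D_N=O_p(n^{1/\alpha-1/2}).\tag{1.1}$$

They left the case $\alpha<2$ open. Their simulations suggested that $D_N$ is unbounded for Cauchy data, although the weighted estimator still seemed to do well.

Other bounds on the weights that we know of also require a finite variance. The arguments of Owen (1990) and Newey and Smith (2004) give (1.1) with $o_p$ in place of $O_p$, and we do not claim that refinement as new. Han and Wellner (2021) treat calibration under complex designs. Chan, Yam and Zhang (2016) and Wang and Zubizarreta (2020) obtain uniform rates for a growing number of bounded functions. For infinite variance, Peng (2004) modifies empirical likelihood to obtain a confidence interval for a mean, but does not study $D_N$.

We keep the dimension fixed and prove three results.

First, under an integrability condition on $1/h$, Theorem 2.1 extends (1.1) to every $\alpha\ge1$ and shows that the extension is optimal. Below $\alpha=2$ the rate depends on the criterion. In particular, the formula (1.1) is false there for empirical likelihood and exponential tilting.

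Second, for $h$ bounded away from zero and one, Theorem 2.2 identifies all laws for which $D_N\to0$ and gives the exact order of $D_N$ for each of them. The condition is that the largest leverage vanishes. This condition is familiar from least squares (Huber, 1973), and Maller (1993) showed that it characterizes the generalized domain of attraction of the normal law. Wang and Zhou (2026) recently used Maller's theorem to characterize the chi-square limit of Hotelling's statistic. Our contribution is its necessity for the weights, together with the matching lower bound.

Third, for the same designs and the usual criteria, Theorem 2.3 shows that $D_N$ has exact order one under nondegenerate regular variation with index below two. The weights are therefore bounded in probability for Cauchy data. The proof combines point process limits with convexity, a method due to Davis, Knight and Liu (1992); see also Davis and Wu (1997) and Hjort, McKeague and Van Keilegom (2009, Section 6.1). The additional work here is to show that the limiting calibration problem is almost surely solvable.

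These theorems are in Section 2. Section 3 treats the weighted estimating equation, and Section 4 applies the results to the simulation designs of CLYY. The constructions showing that Theorem 2.1 is optimal are in the Appendix.

## 2. GEL weights and their rate of convergence

Let $R_i$ indicate selection into Phase II, and write

$$U_i=u(X_i)\in\mathbb R^d,\quad V_i=U_i-\bar U,\quad h_i=h(X_i),\quad a_i=R_i/h_i,\quad \mathcal S=\{i\le N:R_i=1\},$$

where $\bar U$ is the Phase I mean. Terms with a factor $a_i=0$ are omitted from sums. We write $A_N\asymp_pB_N$ if both $A_N/B_N$ and $B_N/A_N$ are $O_p(1)$. Two assumptions are in force throughout.

**Assumption 2.1.** The triples $(Y_i,X_i,R_i)$ are i.i.d., and $\mathbb P(R=1\mid Y,X)=h(X)\in(0,1]$. The law of $U=u(X)$ is not concentrated on an affine hyperplane.

**Assumption 2.2.** The function $\rho$ is concave and continuously differentiable on an open interval $\mathcal V\ni0$, and twice continuously differentiable near zero. It satisfies $\rho(0)=0$ and $\rho'(0)=\rho''(0)=-1$, and $|\rho'|\to\infty$ at any finite endpoint of $\mathcal V$.

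Since $n/N\to\mathbb E h(X)>0$, rates in $n$ and in $N$ are interchangeable. Extend $\rho$ to the endpoints of $\mathcal V$ by its limits, and by $-\infty$ beyond them. Put $\psi=-\rho'$ and $\chi(v)=-\rho(v)-v\ge0$. The GEL objective is

$$F_N(\lambda)=\sum_i a_i\rho(\lambda^TV_i)=-\lambda^T\delta_N-\sum_i a_i\chi(\lambda^TV_i),\qquad \delta_N=\sum_{i=1}^N(a_i-1)V_i.\tag{2.1}$$

Let $\hat\lambda$ maximize $F_N$ over $\mathbb R^d$, and put $T_N=F_N(\hat\lambda)$ and $v_i=\hat\lambda^TV_i$. For $i\in\mathcal S$ we have $v_i\in\mathcal V$, since otherwise the derivative of $s\mapsto F_N(s\hat\lambda)$ would tend to $-\infty$ as $s\uparrow1$. Define

$$q_i=\psi(v_i),\qquad c_N=\frac1N\sum_i a_iq_i,\qquad w_i=\frac{q_i}{c_N},\qquad \hat P_i=\frac{a_iw_i}{N}.$$

The $q_i$ do not depend on the choice of maximizer, because $\rho$ is affine between the values of $v_i$ given by two maximizers. The first-order condition $\sum a_iq_iV_i=0$ yields

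$$\sum_i\hat P_i=1,\qquad\sum_i\hat P_iU_i=\bar U.\tag{2.2}$$

We study

$$D_N=\max_{i\in\mathcal S}|w_i-1|,$$

with $D_N=\infty$ if there is no maximizer or $c_N=0$. CLYY maximize over a compact neighborhood of zero. This gives the same weights with probability approaching one whenever we assert existence, because then $\hat\lambda\to0$ in probability.

The rate is governed by the divergence conjugate to $\rho$ and by its inverse:

$$\phi(q)=\sup_v\{qv+\rho(v)\},\qquad r(x)=\sup\{|q-1|:\phi(q)\le x\}.$$

We have $\phi(q)\sim(q-1)^2/2$ as $q\to1$, so $r(x)\sim\sqrt{2x}$ as $x\downarrow0$. Let $\omega(x)=\min(x^2,|x|)$. By convexity, there is $\kappa>0$ such that

$$\chi(v)\ge\kappa\,\omega(v),\qquad\phi(q)\ge\kappa\,\omega(q-1)\qquad\text{for all }v,q.\tag{2.3}$$

Each of the remaining assumptions is used only where stated.

**Assumption 2.3.** For some $\alpha\ge1$, and with $\nu=\min(\alpha,2)$, we have $\mathbb E\|U\|^\alpha<\infty$ and $\mathbb E[h(X)^{1-\nu}(1+\|U\|)^\nu]<\infty$.

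**Assumption 2.4.** There is $h_0>0$ such that $h_0\le h(X)\le1-h_0$.

**Assumption 2.5.** The function $\psi$ takes every positive value. Moreover $U=(U',U'')$, where $U'\in\mathbb R^m$ with $m\ge1$, and $U''$ has finite variance or is absent. The tail $\mathbb P(\|U'\|>x)$ is regularly varying with index $-\beta$, where $0<\beta<2$. As $x\to\infty$, the law of $U'/\|U'\|$ given $\|U'\|>x$ converges to a law $\sigma$ whose support spans $\mathbb R^m$.

**Theorem 2.1.** *Let $\alpha\ge1$.*

*(a) Under Assumption 2.3, for every $\epsilon>0$,*

$$\mathbb P\{D_N\le2r(\epsilon N^{2/\alpha-1})\}\to1.$$

*(b) Let $d=1$ and $h\equiv p\in(0,1)$. For every positive sequence $\epsilon_N\to0$ there is a law with $\mathbb E|U|^\alpha<\infty$ for which*

$$\limsup_{N\to\infty}\mathbb P\{\tfrac13r(\epsilon_NN^{2/\alpha-1})\le D_N<\infty\}>0.$$

*(c) Let $d=1$, $h\equiv p\in(0,1)$ and $\psi\ge0$. There is a law with finite moments of all orders below one for which $\limsup_N\mathbb P(D_N=\infty)>0$.*

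For $\alpha\ge2$, part (a) says that $D_N=o_p(n^{1/\alpha-1/2})$ for every criterion. For $1\le\alpha<2$ it gives the following rates.

| Criterion | $\psi(v)$ | Order of $r(x)$ as $x\to\infty$ | Bound on $D_N$ |
|---|---|---|---|
| Empirical likelihood | $(1-v)^{-1}$ | $x$ | $o_p(n^{2/\alpha-1})$ |
| Exponential tilting | $e^v$ | $x/\log x$ | $o_p(n^{2/\alpha-1}/\log n)$ |
| Cressie–Read, $\gamma>0$ | $(1+\gamma v)_+^{1/\gamma}$ | $x^{1/(1+\gamma)}$ | $o_p(n^{(2/\alpha-1)/(1+\gamma)})$ |
| Quadratic | $1+v$ | $x^{1/2}$ | $o_p(n^{1/\alpha-1/2})$ |

Convexity gives $r(\epsilon x)\ge\epsilon r(x)$ for $\epsilon\le1$. Hence, by part (b), none of these bounds can be improved by a prescribed factor tending to zero, however slowly.

**Remark 2.1.** The second condition in Assumption 2.3 follows from the first if $h$ is bounded away from zero or $\alpha=1$. CLYY do not list it, but their proof uses it through the central limit theorem, and (1.1) can fail without it. Take $U=X$ uniform on $(0,1)$ and $h(x)=x^2$. Then $\mathbb P(a_1>s)=s^{-3/2}/3$ for $s\ge1$, so the stable limit theorem gives $|N^{-1}\sum a_i-1|\asymp_pN^{-1/3}$. Since $\sum a_iw_i=N$, we have $D_N\ge|N/\sum a_i-1|$. This contradicts (1.1) for $\alpha>6$.

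We turn from the worst case to individual laws. The matrix $C_N=\sum_{i\le N}V_iV_i^T$ is almost surely invertible for large $N$. Put

$$Z_i=C_N^{-1/2}V_i,\qquad H_{ij}=N^{-1}+Z_i^TZ_j,\qquad L_N=\max_{i\le N}\|Z_i\|,\qquad L_N^*=\max_{i\in\mathcal S}\|Z_i\|.$$

Thus $(H_{ij})$ is the hat matrix for regression on $(1,U)$, and $\|Z_i\|^2$ is the centered leverage of subject $i$. The vector $U$ is in the *generalized domain of attraction of the normal law*, written $U\in\mathrm{GDAN}$, if $A_N(\sum_{i\le N}U_i-m_N)$ converges in law to $N(0,I)$ for some nonrandom matrices $A_N$ and vectors $m_N$.

**Theorem 2.2.** *Under Assumption 2.4, the following are equivalent: (i) $D_N\to0$ in probability; (ii) $L_N\to0$ in probability; (iii) $U\in\mathrm{GDAN}$. When they hold, $T_N=O_p(1)$,*

$$\max_{i\in\mathcal S}\Big|w_i-1+\sum_{j=1}^NH_{ij}(a_j-1)\Big|=o_p(L_N^*),\qquad\text{and}\qquad D_N\asymp_pL_N^*.\tag{2.4}$$

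**Corollary 2.1.** *Let Assumption 2.4 hold. If $U$ has finite variance and mean $\mu$, then*

$$D_N\asymp_pN^{-1/2}\max_{i\in\mathcal S}\|U_i-\mu\|.$$

*For $\alpha>2$ and an arbitrary law, (1.1) holds if and only if $\mathbb P(\|U\|>x)=O(x^{-\alpha})$.*

To describe the limit under Assumption 2.5, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Let $\Omega_j$ be i.i.d. with law $\sigma$ and independent of these points, and put $z_j=\Gamma_j^{-1/\beta}\Omega_j$. Let $p_j\in[h_0,1-h_0]$ be random variables, possibly dependent on $(z_j)$. Given all of these, let $\tilde R_j$ be independent Bernoulli$(p_j)$ variables, and put $\tilde a_j=\tilde R_j/p_j$. Since $\sum\|z_j\|^2<\infty$, the series $\xi=\sum_j(\tilde a_j-1)z_j$ converges almost surely. Define

$$\tilde F(t)=-t^T\xi-\sum_j\tilde a_j\chi(t^Tz_j),\qquad\tau=\arg\max_{t\in\mathbb R^m}\tilde F(t),\qquad D=\sup_{j:\tilde R_j=1}|\psi(\tau^Tz_j)-1|.\tag{2.5}$$

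**Theorem 2.3.** *Under Assumptions 2.4 and 2.5, $T_N=O_p(1)$ and $D_N\asymp_p1$. If $h\equiv p$, then $D_N$ converges in law to the variable $D$ of (2.5) with $p_j\equiv p$.*

The proofs rest on four lemmas.

**Lemma 2.1.** *Suppose that $\hat\lambda$ exists. Then $\sum a_i\phi(q_i)=T_N$, and*

$$\max_{i\in\mathcal S}|q_i-1|\le r(T_N),\qquad\sum a_i|q_i-1|\le\frac{T_N}\kappa+\Big(\frac{T_N}\kappa\sum a_i\Big)^{1/2}.\tag{2.6}$$

*In particular, $T_N=o_p(N)$ implies $c_N\to1$ in probability. If $D_N\le\eta<1$, then $(1-\eta)/(1+\eta)\le q_i\le(1+\eta)/(1-\eta)$ for all $i\in\mathcal S$.*

PROOF. We have $\phi(q_i)=v_iq_i+\rho(v_i)$ and $\sum a_iq_iv_i=0$, which gives the identity. The first bound follows because $a_i\ge1$ on $\mathcal S$. The second follows from (2.3), the inequality $|x|\le\omega(x)+\omega(x)^{1/2}$ and the Cauchy–Schwarz inequality. The statement about $c_N$ follows since $N^{-1}\sum a_i\to1$.

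If $D_N\le\eta<1$, all $w_i$ are positive. Since $\sum a_iw_iv_i=0$, there are $i,j\in\mathcal S$ with $v_i\le0\le v_j$, that is, $c_Nw_i\le1\le c_Nw_j$. Hence $(1+\eta)^{-1}\le c_N\le(1-\eta)^{-1}$, and the last claim follows. ∎

**Lemma 2.2.** *If $\mathbb E\|U\|<\infty$, there is a constant $K$ such that, with probability approaching one, $\hat\lambda$ exists and*

$$\|\hat\lambda\|\le K\|\delta_N\|/N,\qquad T_N\le K\|\delta_N\|^2/N.$$

PROOF. The function $\omega$ is Lipschitz. By the law of large numbers and equicontinuity,

$$N^{-1}\sum a_i\omega(e^TV_i)\to\mathbb E\,\omega(e^T(U-\mu))$$

uniformly over unit vectors $e$, where $\mu=\mathbb EU$. The limit is continuous, and it is positive by Assumption 2.1. Since $\omega(xy)\ge\omega(x)\omega(y)$, (2.1) and (2.3) give a constant $b>0$ such that, with probability approaching one,

$$F_N(\lambda)\le\|\lambda\|\|\delta_N\|-bN\omega(\|\lambda\|)\qquad\text{for all }\lambda.$$

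Also $\delta_N=o_p(N)$. When $\|\delta_N\|<bN$, the right side is negative for $\|\lambda\|>\|\delta_N\|/(bN)$. As $F_N$ is upper semicontinuous and $F_N(0)=0$, the claims hold with $K=1/b$. ∎

**Lemma 2.3.** *$L_N\to0$ in probability if and only if $U\in\mathrm{GDAN}$. In that case $\mathbb E\|U\|^s<\infty$ for all $0<s<2$.*

PROOF. We use Maller's (1993) theorem, as stated in Giné and Götze (2004, Theorem 1.2): a law not concentrated on an affine hyperplane is in GDAN if and only if

$$\max_{i\le N}U_i^T\Big(\sum_jU_jU_j^T\Big)^{-1}U_i\to0\quad\text{in probability}.$$

Leverages decrease when regressors are removed. This maximum is therefore at most $N^{-1}+L_N^2$, which proves one direction.

Conversely, let $U\in\mathrm{GDAN}$. By the same monotonicity, each coordinate satisfies Maller's condition. It is thus attracted to the normal law and has all moments of order below two. Put $\mu=\mathbb EU$ and $C=\sum(U_i-\mu)(U_i-\mu)^T$. Truncation and the law of large numbers show that the least eigenvalue of $C$ is eventually at least a constant times $N$. So $N\|C^{-1/2}(\bar U-\mu)\|^2\to0$, and eventually

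$$C_N=C-N(\bar U-\mu)(\bar U-\mu)^T\succeq C/2.$$

Maller's condition for $U-\mu\in\mathrm{GDAN}$ now gives $L_N\to0$. ∎

**Lemma 2.4.** *Under Assumption 2.5, the function $\tilde F$ in (2.5) almost surely has a unique maximizer. The maximizer lies in the open set*

$$O=\{t:t^Tz_j\in\mathcal V\text{ whenever }\tilde R_j=1\},$$

*and $0<D<\infty$.*

PROOF. Call $j$ selected if $\tilde R_j=1$. Almost surely, every $\Omega_j$ lies in the support of $\sigma$, and for every $k$ the selected $\Omega_j$ with $j>k$ are dense in that support. Indeed, each member of a countable base of the support contains infinitely many $\Omega_j$, and these are selected conditionally independently with probability at least $h_0$. We work on this event.

Since $z_j\to0$, the set $O$ is open. The function $\tilde F$ is concave, upper semicontinuous and finite on $O$. It is strictly concave on $O$, because $\chi''>0$ near zero and the selected $z_j$ with $j>k$ span $\mathbb R^m$ for every $k$.

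Suppose that the closed convex set $\{\tilde F\ge0\}$ is unbounded. It contains zero, so it contains a ray $\{st:s\ge0\}$ with $t\ne0$. Divide $\tilde F(st)\ge0$ by $s$ and let $s\to\infty$. Monotone convergence gives

$$\sum_j\tilde a_j\chi_\infty(t^Tz_j)\le-t^T\xi,\qquad\text{where }\chi_\infty(v)=\lim_{s\to\infty}\chi(sv)/s.$$

As $\psi$ takes every positive value, $\chi_\infty(v)=\infty$ for $v>0$ and $\chi_\infty(v)\ge|v|$ for $v\le0$. Hence $t^Tz_j\le0$ for every selected $j$, and by density for every $j$. It follows that

$$\sum_j\tilde a_j|t^Tz_j|\le-t^T\xi=\lim_{k\to\infty}\Big(\sum_{j\le k}\tilde a_j|t^Tz_j|-\sum_{j\le k}|t^Tz_j|\Big).$$

The left side is finite, so $\sum_j|t^Tz_j|=0$. This forces $t=0$, a contradiction.

Thus a maximizer $\tau$ exists. It lies in $O$ by the argument following (2.1), so it is unique and $D<\infty$. Finally, $D=0$ implies $\tau=0$, and hence $\xi=-\nabla\tilde F(0)=0$. Lévy (1931) proved that a convergent sum of independent discrete variables has no atoms if the product of their largest point masses is zero. Apply this, conditionally on $(z_j,p_j)_j$, to a coordinate in which infinitely many $z_j$ are nonzero. It gives $\mathbb P(\xi=0)=0$. ∎

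PROOF OF THEOREM 2.1(a). The vectors $(a_i-1)(1,U_i)$ are i.i.d. and centered, with a finite moment of order $\nu$. Moreover

$$\delta_N=\sum(a_i-1)U_i-\bar U\sum(a_i-1).$$

If $1\le\alpha<2$, the Marcinkiewicz–Zygmund law gives $\delta_N=o_p(N^{1/\alpha})$. By Lemma 2.2, $T_N=o_p(N^{2/\alpha-1})=o_p(N)$. Lemma 2.1 then gives $c_N\to1$ and

$$D_N\le r(T_N)/c_N+|1/c_N-1|.$$

The claim follows because $r$ is nondecreasing and $r(\epsilon N^{2/\alpha-1})\ge r(\epsilon)>0$.

If $\alpha\ge2$, then $\delta_N=O_p(N^{1/2})$. So $\hat\lambda=O_p(N^{-1/2})$ and $T_N=O_p(1)$, and (2.6) gives $c_N=1+O_p(N^{-1/2})$. Since $\max_i\|V_i\|=o_p(N^{1/\alpha})$, we obtain $\max_i|v_i|=o_p(N^{1/\alpha-1/2})$. The same bound then holds for $D_N$. ∎

Parts (b) and (c) are proved in the Appendix. In the next two proofs we use a standard consequence of concavity (Hjort and Pollard, 1993). If concave functions are approximated uniformly on a ball by a continuous function with a strict maximum at its center, then their global maximizers eventually exist and approach the center.

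PROOF OF THEOREM 2.2. Lemma 2.3 shows that (ii) and (iii) are equivalent. Put

$$\hat t=C_N^{1/2}\hat\lambda,\qquad\xi_N=\sum(a_i-1)Z_i=\sum a_iZ_i,\qquad M=\sum a_iZ_iZ_i^T.$$

Then $v_i=\hat t^TZ_i$, $\sum Z_iZ_i^T=I$ and $M\preceq I/h_0$. Given the Phase I data, the variables $a_i-1$ are independent, centered and bounded by $1/h_0$, with variances in $[h_0,1/h_0]$. In particular, the conditional second moment of $\xi_N$ is at most $d/h_0$.

*Step 1: (ii) implies (i) and the expansion.* The conditional expectation of $\|M-I\|_F^2$ is at most $dL_N^2/h_0$, so $M\to I$ in probability. Therefore, uniformly on bounded sets,

$$F_N(C_N^{-1/2}t)=-t^T\xi_N-\|t\|^2/2+o_p(1).$$

By concavity, $\hat t=-\xi_N+o_p(1)$ and $T_N=O_p(1)$. Hence, uniformly over $\mathcal S$,

$$q_i-1=-\xi_N^TZ_i+o_p(1)\|Z_i\|.$$

Since $\sum\|Z_i\|\le(Nd)^{1/2}$, summation gives

$$c_N-1=N^{-1}\sum(a_j-1)+o_p(N^{-1/2}).$$

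Also $N(L_N^*)^2/h_0\ge\operatorname{tr}M\to d$, so $N^{-1/2}=O_p(L_N^*)$. Dividing $q_i$ by $c_N$ proves the expansion in (2.4). It also shows that $D_N=O_p(L_N^*)$, which gives (i).

*Step 2: the lower bound.* Assume (ii), and put $A_i=\sum_jH_{ij}(a_j-1)$. We have $\sum_jH_{ij}^2=H_{ii}\ge\|Z_i\|^2$ and $H_{ij}^2\le H_{ii}(N^{-1}+L_N^2)$. The Berry–Esseen inequality gives, conditionally on Phase I,

$$\mathbb P(|A_i|\le\eta\|Z_i\|)\le K(\eta+N^{-1/2}+L_N),$$

where $K$ depends only on $h_0$. Order the subjects by decreasing $\|Z_i\|$, and let $i^*$ be the first one selected. Then $\|Z_{i^*}\|=L_N^*$ and $\mathbb P(i^*>k)\le(1-h_0)^k$. Since $L_N\le1$, a union bound gives

$$\limsup_N\mathbb P(|A_{i^*}|\le\eta L_N^*)\le(1-h_0)^k+Kk\eta.$$

Let $\eta\downarrow0$ and then $k\to\infty$. Together with the expansion, this proves $L_N^*=O_p(D_N)$.

*Step 3: (i) implies (ii).* Suppose that (i) holds and (ii) fails. Along a subsequence we can then fix Phase I samples for which $L_N$ stays away from zero, while $D_N\to0$ in conditional probability. Order the subjects by decreasing $\|Z_j\|$, so that $\|Z_j\|^2\le d/j$. Along a further subsequence, $Z_j\to y_j$ and $h_j\to\pi_j\le1-h_0$ for each $j$, with $y_1\ne0$.

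Choose $J$ such that $\{y_j:j\in J\}$ is a basis of the span of all the $y_j$. Let $\Pi$ be the orthogonal projection onto this span. From now on, condition also on $R_j=1$ for all $j\in J$. This event has probability at least $h_0^d$. So we still have $D_N\to0$ in probability, and $\xi_N$ still has bounded second moments.

Each fixed $Z_j$ converges to a point in the range of $\Pi$, and $\|Z_j\|^2\le d/j$. Hence $\max_j\|(I-\Pi)Z_j\|\to0$. Consequently

$$(M-I)(I-\Pi)=\sum_j(a_j-1)Z_j\{(I-\Pi)Z_j\}^T=o_p(1).\tag{2.7}$$

Indeed, the terms with $j\in J$ tend to zero, and the remaining sum is centered with vanishing variance.

By Lemma 2.1, $\max_{\mathcal S}|q_i-1|\to0$ in probability. As $\psi$ is nondecreasing with $\psi'(0)=1$, also $\max_{\mathcal S}|\hat t^TZ_i|\to0$. Taking $i\in J$ shows that

$$\Pi\hat t=o_p(1+\|\hat t\|).\tag{2.8}$$

We may also expand the first-order condition, and then apply (2.7) and (2.8):

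$$-\xi_N=M\hat t+o_p(\|\hat t\|)=\hat t+o_p(1+\|\hat t\|).$$

It follows that $\hat t=O_p(1)$, and then that $\Pi\xi_N\to0$ in probability. Bounded second moments give $\mathbb E[\Pi\xi_N]\to0$. On the other hand,

$$\mathbb E[\Pi\xi_N]\to\sum_{j\in J}(\pi_j^{-1}-1)y_j,$$

and this limit is nonzero by linear independence. The contradiction proves (ii). ∎

PROOF OF COROLLARY 2.1. With finite variance, $C_N/N$ converges to a nonsingular matrix, $\bar U\to\mu$ and $\max_i\|U_i\|=o_p(N^{1/2})$. The first claim therefore follows from (2.4).

For $\zeta>0$, independence shows that $\max_{\mathcal S}\|U_i\|=O_p(N^\zeta)$ if and only if $\mathbb P(R\|U\|>x)=O(x^{-1/\zeta})$. Assumption 2.4 allows the factor $R$ to be dropped. For the second claim it thus remains to show that (1.1), with $\alpha>2$, forces a finite variance.

By Theorem 2.2 and Lemma 2.3, $\mathbb E\|U\|^s<\infty$ for every $s<2$. So $\operatorname{tr}C_N\le(\sum\|U_i\|^s)^{2/s}=O_p(N^{2/s})$, and

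$$\max_{i\in\mathcal S}\|V_i\|\le L_N^*(\operatorname{tr}C_N)^{1/2}=O_p(N^{1/\alpha-1/2+1/s}).$$

The exponent is below $1/2$ for $s$ close to two. Since $\bar U=O_p(1)$, the preceding equivalence shows that the variance is finite. ∎

PROOF OF THEOREM 2.3. Order the subjects by decreasing $\|U_j'\|$, and pad all sequences with zeros beyond $N$. Choose $b_N$ with $N\mathbb P(\|U'\|>b_N)\to1$. For each $k$, the first $k$ vectors $U_j'/b_N$ converge jointly in law to $(z_1,\dots,z_k)$; see LePage, Woodroofe and Zinn (1981) and Resnick (2007). Karamata's theorem gives

$$Nb_N^{-2}\,\mathbb E[\|U'\|^2;\|U'\|\le\eta b_N]\to\beta\eta^{2-\beta}/(2-\beta),$$

and the limit tends to zero with $\eta$. So the whole sequence $(U_j'/b_N)_j$ converges in law in $\ell^2$.

Centering does not affect this limit. Choose $0<s\le1$ with $s<\beta$ and $2/s-1<2/\beta$. Then $\sum\|U_i'\|=O_p(N^{1/s})$. Since $b_N$ is regularly varying with index $1/\beta$, we get $N\|\bar U'\|^2/b_N^2\to0$ in probability.

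In this proof, put

$$Z_j'=V_j'/b_N,\qquad Z_j''=(N\operatorname{Var}U'')^{-1/2}V_j'',\qquad(\xi_N',\xi_N'')=\sum_j(a_j-1)(Z_j',Z_j'').$$

The vectors $\xi_N'$ and $\xi_N''$ are tight, and in probability

$$\max_j\|Z_j''\|\to0,\qquad\sum_j a_jZ_j''Z_j''^{\,T}\to I.\tag{2.9}$$

Every subsequence has a further subsequence along which $((Z_j'),(h_j),(R_j),\xi_N',\xi_N'')$ converges in law. We use the $\ell^2$ topology for the first sequence and coordinatewise convergence for the next two. Call the limit $((z_j),(p_j),(\tilde R_j),\xi,\xi'')$. Conditional independence of the selection indicators passes to the limit. Moreover $\xi=\sum(\tilde a_j-1)z_j$, because the terms of $\xi_N'$ with $j>k$ have conditional second moment at most $h_0^{-1}\sum_{j>k}\|Z_j'\|^2$. The limit therefore has the form considered in (2.5). By Skorokhod's representation, we may assume that this convergence and (2.9) hold almost surely.

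Write $\lambda^TV_j=t'^TZ_j'+t''^TZ_j''$, and split the sum in (2.1) at a large fixed $k$. The first $k$ terms converge. For the others use $\chi(v)\sim v^2/2$, the $\ell^2$ convergence and (2.9). Letting $k\to\infty$ shows that $F_N$, as a function of $(t',t'')$, converges to

$$\tilde F(t')-t''^T\xi''-\|t''\|^2/2$$

uniformly on compact subsets of $O\times\mathbb R^{d-m}$.

By Lemma 2.4 and concavity, maximizers eventually exist and converge to $(\tau,-\xi'')$. So $T_N$ has a finite limit, and $c_N\to1$ in probability by Lemma 2.1. Also $q_j\to\psi(\tau^Tz_j)$ for each selected $j$, and $q_j$ is uniformly close to one over large selected $j$. Hence $D_N\to D\in(0,\infty)$ in probability along the chosen subsequence.

As the initial subsequence was arbitrary, $T_N$, $D_N$ and $1/D_N$ are all $O_p(1)$. If $h\equiv p$, all the subsequential limits of $D_N$ have the same law. ∎

## 3. Asymptotic properties of the weighted estimating equation

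Uniform convergence of the weights is not needed for root-$n$ estimation. Let $\mathcal L$ be the space of *square-integrable* affine functions of $U$. Under Assumption 2.5 it consists of the affine functions of $U''$.

**Theorem 3.1.** *Let Assumption 2.4 hold, and suppose that either $U\in\mathrm{GDAN}$ or Assumption 2.5 holds. Let $f=f(Y,X)$ have the form $f=b^TU+e$ with $\mathbb Ee^2<\infty$. Let $\varepsilon$ be the residual of $e$ after orthogonal projection onto $\mathcal L$. Then*

$$\sum_i\hat P_if_i=\frac1N\sum_{i=1}^Nf_i+\frac1N\sum_{i=1}^N(a_i-1)\varepsilon_i+o_p(N^{-1/2}).$$

PROOF. In both cases $T_N=O_p(1)$, so $c_N\to1$. The function $f-\varepsilon$ is affine in $U$, and (2.2) reproduces its Phase I mean exactly. Also $\sum a_i\varepsilon_i=O_p(N^{1/2})$. It therefore suffices to prove that

$$\Delta_N=N^{-1/2}\sum a_i(q_i-1)\varepsilon_i=o_p(1).$$

By Lemma 2.1 and (2.3), $Q_N=\sum a_i(q_i-1)^2=O_p(1)$. Write $v_i=N^{-1/2}\zeta_N^TW_i$, where $W_i=(1,U_i^T)^T$. Put

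$$M_K=\mathbb E[WW^T;\|W\|\le K],\qquad m_K=\mathbb E[W\varepsilon;\|W\|\le K].$$

For large $K$, the matrix $M_K$ is positive definite. We have $(\psi(v)-1)^2\ge\kappa'\min(v^2,1)$ for some $\kappa'>0$. Keeping only the terms with $\|W_i\|\le K$ gives

$$Q_N\ge\kappa'\,\frac{\zeta_N^T(M_K+o_p(1))\zeta_N}{\max(1,K^2\|\zeta_N\|^2/N)}.$$

Hence $\zeta_N=O_p(1)$.

For each fixed $K$ we now have $q_i-1=v_i(1+o_p(1))$, uniformly over $\|W_i\|\le K$. Applying the Cauchy–Schwarz inequality to the other terms of $\Delta_N$, we obtain

$$\zeta_N^TM_K\zeta_N\le Q_N+o_p(1),\qquad|\Delta_N-\zeta_N^Tm_K|\le\{Q_N\,\mathbb E[\varepsilon^2;\|W\|>K]\}^{1/2}+o_p(1).\tag{3.1}$$

Let $(\zeta,Q)$ be a subsequential limit in law of $(\zeta_N,Q_N)$. Almost surely, $\zeta^TM_K\zeta\le Q$ for every integer $K$. So for almost every value of $\zeta$, the function $\zeta^TW$ belongs to $\mathcal L$. Orthogonality and dominated convergence then give $\zeta^Tm_K\to0$ as $K\to\infty$. Letting $K\to\infty$ in the second part of (3.1) completes the proof. ∎

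**Assumption 3.1.** The parameter space $\Theta$ is compact, and $g$ has the same dimension as $\theta$ and is continuously differentiable in $\theta$. The interior point $\theta_0$ is the only zero of $\mathbb Eg(Y,X;\theta)$, and $\mathbb E\sup_\Theta\|g\|^2<\infty$. The derivative $\partial g/\partial\theta$ has an integrable envelope near $\theta_0$, and $G=\mathbb E[\partial g(Y,X;\theta_0)/\partial\theta]$ is nonsingular.

**Corollary 3.1.** *Suppose that the conditions on $U$, $h$ and $\rho$ in Theorem 3.1 hold, together with Assumption 3.1. Let $\hat\theta$ solve $\sum\hat P_ig(Y_i,X_i;\theta)=0$ with probability approaching one. Then*

$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}N(0,G^{-1}\Sigma G^{-T}),\qquad\Sigma=\mathbb E\Big[g_0g_0^T+\frac{1-h(X)}{h(X)}\,\varepsilon\varepsilon^T\Big].$$

*Here $g_0=g(Y,X;\theta_0)$, and $\varepsilon$ is its coordinatewise residual after projection onto $\mathcal L$.*

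PROOF. For an integrable $A=A(Y,X)\ge0$ and any $K$,

$$\sum|\hat P_i-a_i/N|A_i\le\frac KN\sum a_i|w_i-1|+\frac{D_N}N\sum a_iA_i1\{A_i>K\}.$$

The first term is $o_p(1)$ by (2.6). The second is small for large $K$, since $D_N=O_p(1)$. So the uniform laws of large numbers for $g$ and $\partial g/\partial\theta$ remain valid with weights $\hat P_i$. This gives consistency, and Taylor expansion gives

$$(G+o_p(1))(\hat\theta-\theta_0)=-\sum\hat P_ig_{0,i}.$$

Apply Theorem 3.1 and the central limit theorem, noting that $g_{0,i}$ and $(a_i-1)\varepsilon_i$ are uncorrelated. ∎

For a square-integrable estimating function, then, the efficiency gain comes entirely from the linear combinations of $U$ that have finite variance. Under the conditions above, the remaining combinations neither help nor harm to first order.

## 4. The simulation designs revisited

CLYY simulated exponential tilting with a scalar auxiliary variable and constant selection probability $p=1/4$. For $U=X$ and their four laws, the exact orders are as follows.

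| Law of $U$ | Exact order of $D_N$ | By |
|---|---|---|
| Normal | $(\log n/n)^{1/2}$ | Corollary 2.1 |
| $t_3$ | $n^{-1/6}$ | Corollary 2.1 |
| $t_2$ | $(\log n)^{-1/2}$ | Theorem 2.2 |
| Cauchy | $1$ | Theorem 2.3 |

The third row uses $C_N/(N\log N)\to1$ in probability, together with the fact that the Phase I and Phase II maxima have order $N^{1/2}$. Thus the weights do converge for $t_2$ data, although slowly.

For Cauchy data the limit $D$ is finite but has infinite mean, which may explain the impression of unboundedness. To see this, let $z_*$ be the smaller of $\max z_j$ and $\max(-z_j)$, both taken over selected $j$. The first-order condition in (2.5) and the monotonicity of $(e^v-1)/v$ give

$$|\xi|=\sum\tilde a_j|e^{\tau z_j}-1||z_j|\le\frac D{z_*}\sum\tilde a_jz_j^2.$$

On the event $\tilde R_1=0$, neither $z_*$ nor $\sum\tilde a_jz_j^2$ involves $\Gamma_1$, while $\xi$ contains the term $\pm1/\Gamma_1$. Given the other variables, $\Gamma_1$ is uniform on $(0,\Gamma_2)$. Hence $\mathbb ED=\infty$.

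In their first scenario, $Y=-2-X+e$ with standard normal $e$. For all four laws, Theorem 3.1 shows that the weighted mean differs by only $O_p(n^{-1/2})$ from the unobserved Phase I mean of $Y$. For $t_2$ data, this multiplies the asymptotic scale of the complete-case error by $p^{1/2}=1/2$, in line with the gain they observed. For Cauchy data, however, the Phase I mean and the complete-case mean have the same Cauchy limit. There is then no asymptotic gain in distribution.

Finally, Assumption 2.5 cannot be replaced by regular variation of each coordinate separately. Let $X$ be Pareto with index below one, and take $u(X)=(X,X^2)$ and $h\equiv p$. Nonnegative weights satisfying (2.2) would force $\sum X_i^2/\sum X_i\le\max_{\mathcal S}X_i$. This fails when the largest observation is unselected and exceeds twice the sum of the others, an event with positive limiting probability.

## 5. Conclusion

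Under Assumption 2.3, the bound of CLYY extends to all $\alpha\ge1$ in the form $r(\epsilon N^{2/\alpha-1})$, and this form is optimal. The choice of criterion does not affect the rate when the variance is finite, but it determines the worst-case growth when $1\le\alpha<2$.

For selection probabilities bounded away from zero and one, uniform convergence holds exactly on GDAN, at the rate of the square root of the largest Phase II leverage. Under Assumption 2.5 the adjustments neither vanish nor diverge, and regular estimating equations remain root-$n$ normal. We have not characterized all laws for which $D_N=O_p(1)$, and we have not treated growing dimension or dependent selection.

## 6. Appendix: Optimality of Theorem 2.1

Throughout, $h\equiv p$. In part (b) we may enlarge $\epsilon_N$, because $r$ is nondecreasing. We therefore assume that $\epsilon_N\ge1/\log N$ and that $N$ is large. Part (a) shows that $D_N<\infty$ with probability approaching one.

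PROOF OF THEOREM 2.1(b) FOR $1\le\alpha<2$. The idea is that one large unselected observation must be offset by one moderately large selected observation. Put

$$t_N=\epsilon_NN^{2/\alpha-1}\ge1,\qquad s_N=(Nt_N)^{1/2}=\epsilon_N^{1/2}N^{1/\alpha}.$$

Note that $t_N/N\le\epsilon_N\to0$.

Choose $q_N^\circ$ with $|q_N^\circ-1|=r(t_N)/2$ and $\phi(2q_N^\circ-1)\le t_N$. This point is interior to the set where $\phi$ is finite, so $\phi$ has a subgradient $v_N^\circ$ there. That subgradient maximizes $q_N^\circ v+\rho(v)$. By Assumption 2.2, it lies in $\mathcal V$ and satisfies $\psi(v_N^\circ)=q_N^\circ$. Convexity gives

$$0<v_N^\circ(q_N^\circ-1)\le\phi(2q_N^\circ-1)-\phi(q_N^\circ)\le t_N.$$

Since $|q_N^\circ-1|\ge r(1)/2$, the numbers $|v_N^\circ|$ are bounded away from zero and are $O(t_N)$. Thus $y_N^\circ=v_N^\circ(N/t_N)^{1/2}$ satisfies

$$|y_N^\circ|\to\infty,\qquad y_N^\circ=O(s_N),\qquad|(q_N^\circ-1)y_N^\circ|\le s_N.\tag{6.1}$$

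We construct the law recursively, starting from $N_0=B_1=1$. Given $B_k$, choose $N_k\ge2^{k+2}N_{k-1}$ so large that $x_k=kB_k^2s_{N_k}$ and $y_k=y^\circ_{N_k}$ satisfy

$$x_k^\alpha+|y_k|^\alpha\le2^{-k}N_k,\qquad|y_k|\ge kB_k,\qquad B_k(t_{N_k}/N_k)^{1/2}\le1/k.$$

This is possible because $s_N^\alpha/N=\epsilon_N^{\alpha/2}\to0$. Set $B_{k+1}=\max(B_k,x_k,|y_k|)$. Give mass $1/N_k$ to each of $x_k$ and $y_k$, and put the remaining mass at zero. Then $\mathbb E|U|^\alpha\le1$, and $x_k>|y_k|>B_k$ for large $k$.

Take $N=N_k$, and let $\mathcal A_k$ be the following event:

- exactly one observation equals $x_k$, and it is unselected;
- exactly one observation equals $y_k$, and it is selected;
- all other observations lie in $[-B_k,B_k]$.

Then $\mathbb P(\mathcal A_k)\to p(1-p)e^{-2}$. Condition on $\mathcal A_k$, and let $j$ be the index of the observation equal to $y_k$. We have $|\bar U|\le2B_k$. So $V_j/y_k\to1$, and the $N-2$ small observations have $|V_i|\le3B_k$.

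Put $\lambda_0=v_N^\circ/V_j$. Then $\lambda_0\sim(t_N/N)^{1/2}$ and $\lambda_0B_k\to0$. Consider the nondecreasing function

$$\Psi(\lambda)=\sum a_i\psi(\lambda V_i)V_i=\delta_N+\sum a_i\{\psi(\lambda V_i)-1\}V_i,$$

which vanishes at $\hat\lambda$. The selection indicators of the small observations are still independent. Therefore

$$\delta_N=-x_k+O(|y_k|)+O_p(B_kN^{1/2})=-x_k+O_p(B_k^2s_N).$$

At $\lambda=\lambda_0$, observation $j$ contributes $O(s_N)$ to the last sum in $\Psi$, by (6.1). The small observations contribute $O(N\lambda_0B_k^2)=O(B_k^2s_N)$. Hence

$$\Psi(\lambda_0)=\{-k+O_p(1)\}B_k^2s_N,$$

which is negative with conditional probability approaching one.

In that case $\hat\lambda>\lambda_0>0$, and monotonicity of $\psi$ gives $|q_j-1|\ge|q_N^\circ-1|=r(t_N)/2$. The proof of part (a) showed that $c_N\to1$, and $r(t_N)\ge r(1)>0$. So $|w_j-1|\ge r(t_N)/3$ with conditional probability approaching one. ∎

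PROOF OF THEOREM 2.1(b) FOR $\alpha\ge2$. Choose an increasing sequence $N_k\ge2^{k+2}$ such that $x_k=k\epsilon_{N_k}^{1/2}N_k^{1/\alpha}$ satisfies $x_k^\alpha\le2^{-k}N_k$. Give mass $1/N_k$ to $x_k$, and put the rest at zero. Then $\mathbb E|U|^\alpha\le1$ and $x_k\to\infty$.

At $N=N_k$, some selected observation equals $x_k$ with probability at least $1-e^{-p}$. The claim follows from Corollary 2.1, because

$$\frac{x_kN^{-1/2}}{r(\epsilon_NN^{2/\alpha-1})}\sim\frac k{\sqrt2}\to\infty.\qquad∎$$

PROOF OF THEOREM 2.1(c). Start from $N_0=x_0=1$. Choose $N_k\ge2^{k+2}N_{k-1}$ so large that $x_k=2x_{k-1}N_k$ satisfies $x_k^{1-1/k}\le2^{-k}N_k$. Give mass $1/N_k$ to $x_k$ for $k\ge1$, and put the rest at zero. All moments of order below one are finite.

At $N=N_k$, with probability tending to $(1-p)/e$, exactly one observation exceeds $x_{k-1}$, it equals $x_k$, and it is unselected. Then $\bar U\ge2x_{k-1}$ exceeds every Phase II observation, so no nonnegative weights satisfy (2.2). ∎

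## References

Chan, K. C. G., Liu, F., Yam, S. C. P. and Yung, S. P. A sharper rate of convergence of generalized empirical likelihood weights for incorporating auxiliary data information. Manuscript.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Stat. Soc. Ser. B* **78** 673–700.

Chen, J., Sitter, R. R. and Wu, C. (2002). Using empirical likelihood methods to obtain range restricted weights in regression estimators for surveys. *Biometrika* **89** 230–237.

Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* **40** 145–180.

Davis, R. A. and Wu, W. (1997). M-estimation for linear regression with infinite variance. *Probab. Math. Statist.* **17** 1–20.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87** 376–382.

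Giné, E. and Götze, F. (2004). On standard normal convergence of the multivariate Student $t$-statistic for symmetric random vectors. *Electron. Commun. Probab.* **9** 162–171.

Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. *Ann. Statist.* **49** 459–485.

Hellerstein, J. K. and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. *Rev. Econ. Stat.* **81** 1–14.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37** 1079–1111.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* **9** 624–632.

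Lévy, P. (1931). Sur les séries dont les termes sont des variables éventuelles indépendantes. *Studia Math.* **3** 119–155.

Maller, R. A. (1993). Quadratic negligibility and the asymptotic normality of operator normed sums. *J. Multivariate Anal.* **44** 191–219.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Ann. Statist.* **32** 1192–1214.

Resnick, S. I. (2007). *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling.* Springer, New York.

Wang, S. and Zhou, W. (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. *Biometrika* **107** 93–105.
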